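# Balancing Exploration and Exploitation with a Tree Policy Costs a Fifth Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) for classical planning leaves the balance between exploration and exploitation to a selection rule that runs separately at every node. Wissow and Asai's variance-aware rule, GUCT-Normal2, beats Greedy Best First Search (GBFS) in some domains and loses in others. We ask whether a better rule could match both, as alternating two open lists does within a factor of two. We show that none can, and we determine the exact price. On tree-shaped state spaces where the two searches need $N_1$ and $N_2$ expansions, a rule can guarantee $O(\min(N_1^{\alpha_1},N_2^{\alpha_2}))$ expansions if and only if $(\alpha_1-1)^{-1/2}+(\alpha_2-1)^{-1/2}\le1$. The best common exponent is therefore five. The lower bound covers randomized rules with arbitrary backups, and the upper bound combines any two deterministic rules. Lowering one exponent below two makes the other guarantee doubly exponential. Rules that back up only counts, means and variances can be exponentially slower than GBFS.

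## 1 Introduction

Agile planners have two ways to add exploration to greedy search. One is to keep several open lists and take turns among them [14]. The other is to organize the open list as a tree and let a Multi-Armed Bandit choose a child at each node [15]. Wissow and Asai [16] made the second approach competitive with a bandit that adapts to the scale of the heuristic in each subtree, and later work refined the bandit further [2].

Their algorithm, GUCT-Normal2, does not dominate GBFS. In their IPC 2018 experiment, it solves 16.7 *snake* instances on average against 5 for GBFS, but only 6 *termes* instances against 12. One might hope that a better bandit, or a richer backup, would have the strengths of both. Regret bounds do not address this hope. Neither do the known lower bounds for UCT and its variants [5, 13], since each concerns one selection formula.

In this paper, we ask how closely *any* selection rule can match both searches. The obstacle is that a node sees only its own subtree, so it cannot tell which of the two searches a visit is meant to serve. It has to hedge, and so does every node below it. We determine the cost of this hedging:

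| Guarantee against GBFS | Best possible guarantee against GUCT-Normal2 |
|---|---|
| $O(N_1)$ | none |
| $O(N_1\log N_1)$ | a tower of twos of height $\Theta(N_2)$ |
| $O(N_1^{\alpha})$, $1<\alpha<2$ | $2^{2^{\Theta(N_2)}}$ |
| $O(N_1^{\alpha})$, $\alpha>2$ | polynomial, with exponent $1+\big(1-(\alpha-1)^{-1/2}\big)^{-2}$ |

We make three contributions.

- We show that backing up a fixed number of moments cannot keep up with GBFS, whichever bandit is used (Thm. 1).
- We give a rule that combines any two deterministic rules in at most $\min(N_1,N_2)^5$ expansions. We prove that this exponent, and the whole trade-off curve through it, is optimal (Thm. 2).
- We establish the other rows of the table (Thm. 3) and the optimal exponent for combining $m$ heuristics (Thm. 4).

## 2 Background

### 2.1 Forward Search with a Tree-Based Open List

An *instance* is a finite ordered tree with a heuristic value $h(v)$ at each node and at least one goal. The root is not a goal. Each iteration of MCTS descends from the root to an unexpanded node and expands it. A node is *locked*, and is no longer entered, once its whole subtree is expanded. The search ends when it generates a goal, and its cost is the number of expansions.

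Let $L(v)$ be the set of generated but unexpanded nodes in the subtree of $v$. Let $t(v)$ be the number of expanded nodes in that subtree. At a node $p$, GBFS enters the child $v$ that minimizes $\min_{u\in L(v)}h(u)$, which is the *Full-Bellman* backup. GUCT-Normal2 minimizes

$$f(v)=\hat\mu(v)-\hat\sigma(v)\sqrt{2\log|L(p)|},$$

where $\hat\mu(v)$ and $\hat\sigma(v)$ are the mean and standard deviation of $h$ on $L(v)$. A single leaf has $\hat\sigma=0$, and our results hold for either usual normalization of the variance. Ties go to the leftmost child.

### 2.2 Tree Policies

To allow randomization, we give every node an i.i.d. random seed when it is generated.

**Definition 1.** A *tree policy* is a rule that selects an unlocked child of a node from the history of that node's subtree. The history consists of the generated part of the subtree, its heuristic values and seeds, and the order of its expansions.

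This definition places no limit on memory, computation or the statistics backed up. On trees, it includes GBFS and all the GUCT variants of [2, 15, 16].

The *order at $v$* is the sequence of nodes that the policy expands when started from $v$, ignoring goals. Every iteration that enters $v$ expands a node determined by the history of $v$'s subtree. Induction on the number of such iterations gives the following property.

**Locality.** In any run, the expansions inside the subtree of $v$ form a prefix of the order at $v$.

**Definition 2.** Let deterministic tree policies $\pi_1,\dots,\pi_m$ have costs $N_1,\dots,N_m$. A tree policy with cost $N$ is *$(\alpha_1,\dots,\alpha_m)$-competitive* with them if, for some constant $C$, we have $\mathbb E[N]\le C\min_iN_i^{\alpha_i}$ on every instance.

## 3 Limits of Existing MCTS-based Planning

We first ask whether a better bandit could do the job with the statistics that GUCT-Normal2 already maintains. A *$k$-moment rule* chooses a child of $p$ from the present and past power sums $\sum_{u\in L(v)}h(u)^j$, $0\le j\le k$, of the children $v$ of $p$. It may also use coin flips, the depth and the iteration number. GUCT and its -01, -V, -Normal and -Normal2 variants are 2-moment rules.

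**Theorem 1.** *For all $k,D\ge1$ and every $k$-moment rule, there is an instance on which GBFS costs at most $2D+1$ and the rule costs at least $2^{D-2}$ in expectation. It has branching factor $2^{k+1}$ and non-goal values in $\{1,\dots,k+2\}$.*

*Proof.* Write $[z]$ for one copy of the value $z$, and define

$$B=\sum_{j=1}^{k+1}\binom{k+1}{j}[1+j],\qquad \Delta=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}[1+j].$$

The signed multiset $\Delta$ is a finite difference of order $k+1$, so its power sums of degree at most $k$ vanish. Build an infinite tree from three kinds of nodes.

- A node of value $z\ge2$ has children with values $[z]+B$.
- A *decoy* has value 1 and children $[1]+B-\Delta$. None of them has value 1.
- A *path node* $p_i$, $0\le i<D$, has value 1 and children $[1]+B+\Delta$. Two of them have value 1. A hidden fair bit makes one of these $p_{i+1}$ and the other a decoy.

The root is $p_0$, and for now $p_D$ is a decoy.

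Every expansion changes the power sums by those of $B$. The power sums of any node $v$ are therefore those of $[h(v)]+t(v)B$. Hence the choices made at $p_0,\dots,p_i$ are independent of the hidden bit of $p_i$. Among the first $2^{D-1}$ iterations, the expected number entering $p_{i+1}$ is thus at most half the expected number entering $p_i$. These iterations reach $p_D$ with probability at most $1/2$, and we fix hidden bits for which this holds.

Now give $p_D$ a goal as its only child, and delete all nodes deeper than $2^D$. This does not affect those iterations before $p_D$ is reached. GBFS expands only nodes of value 1, and there are $2D+1$ of them. ∎

So a rule that matches GBFS needs more than moments, for example the Full-Bellman backup. The next tree presents an obstacle that no backup removes.

**Definition 3.** A *fork* is an infinite tree with $m\ge2$ disjoint subtrees, called *copies*, each identical to the whole tree, including heuristic values. *Ray $i$* is the sequence $v^i_0,v^i_1,\dots$ in which $v^i_0$ is the root and $v^i_{n+1}$ is the root of copy $i$ inside the subtree of $v^i_n$.

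Our main fork has four node types and a root of type $\mathsf a$.

| Type | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ | $\mathsf d$ |
|---|---|---|---|---|
| $h$ | 2 | 1 | 3 | 10 |
| Children | $\mathsf a,\mathsf b$ | $\mathsf c,\mathsf d$ | $\mathsf a$ | none |

Copy 1 starts at the root's $\mathsf a$-child. Copy 2 starts at the $\mathsf a$-node reached through $\mathsf b$ and $\mathsf c$. Each $\mathsf b$-node is a local minimum, and the two searches leave it in different directions.

**Lemma 1.** *On this fork, GBFS expands $v^1_n$ at step $2n+1$, and GUCT-Normal2 expands $v^2_n$ at step $3n+1$.*

*Proof.* GBFS repeatedly expands an $\mathsf a$-node, then its $\mathsf b$-child, and then moves to its $\mathsf a$-child.

For GUCT-Normal2, suppose inductively that the expanded nodes form a path of types $\mathsf a,\mathsf b,\mathsf c,\mathsf a,\dots$. Below an expanded $\mathsf b$-node there are $j\ge1$ leaves of value 10, and $j$ or $j+1$ leaves of value at most 3. The fraction $q$ of tens lies in $[1/3,1/2]$, so $\hat\mu\le3+7q$ and $\hat\sigma\ge7\sqrt{q(1-q)}\ge7q$. The parent has at least three leaves, which gives

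$$f\le3-7q\big(\sqrt{2\log3}-1\big)<2.$$

An unexpanded $\mathsf b$-node has $f=1$. Every $\mathsf a$-node on the path therefore prefers $\mathsf b$ to its leaf of value 2. Every $\mathsf b$-node prefers $\mathsf c$, whose mean is below 10. The next iteration thus extends the path. ∎

The lemma also holds for GUCT\*-Normal2, which replaces the mean by the minimum. It holds for GUCT-Uniform [2] too: its index is the midrange minus $\sqrt{6|L(v)|\log|L(p)|}$ times the range, and the range below an expanded $\mathsf b$-node is at least 7. Either algorithm can replace GUCT-Normal2 in the lower bounds that follow.

## 4 An Optimal Tree Policy for Two Searches

The *recommendation* of a deterministic policy $\pi_i$ at $v$ is the child leading to the first node of $\pi_i$'s order at $v$ that is still unexpanded. It is found by replaying $\pi_i$ on the generated subtree, with no new heuristic evaluations. By locality, following these recommendations from the root leads to the first unexpanded node in $\pi_i$'s order at the root.

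If all nodes followed $\pi_1$ on odd iterations and $\pi_2$ on even ones, the cost would be at most $2\min(N_1,N_2)$. A node does not see the iteration number, however. We let it switch on its own count instead, and very rarely.

> **Phased selection.** A node with $2^{2^j}\le t(v)<2^{2^{j+1}}$ follows the recommendation of $\pi_1$ if $j$ is even and of $\pi_2$ if $j$ is odd. A node with $t(v)=1$ follows $\pi_1$.

This rule has no hyperparameter. It is invariant under rescaling the heuristic whenever $\pi_1$ and $\pi_2$ are.

**Theorem 2 (Main Result).** *For any two deterministic tree policies, phased selection costs at most $\min(N_1,N_2)^5$. More generally, let $\alpha_1,\alpha_2>1$ and consider the condition*

$$\frac1{\sqrt{\alpha_1-1}}+\frac1{\sqrt{\alpha_2-1}}\le1.\tag{1}$$

1. *If (1) holds, then for any two deterministic tree policies, some deterministic tree policy is $(\alpha_1,\alpha_2)$-competitive with them.*
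2. *If (1) fails, then no tree policy, even a randomized one, is $(\alpha_1,\alpha_2)$-competitive with GBFS and GUCT-Normal2. This holds already on binary trees with non-goal values in $\{1,2,3,10\}$.*

*Proof. (Sketch; the full proof is in Secs. S1 and S2.)* Suppose the root is in a phase of $\pi_i$ that began at count $\tau$. Only nodes with a count below $\tau$ can deviate from $\pi_i$, so each node that $\pi_i$ needs absorbs at most $\tau$ iterations. A sufficiently long phase begins at some $\tau\le N_i^4$.

For the lower bound, run the policy on the fork. If the root spends $w$ expansions outside copy 1, then so do the later nodes of ray 1, because they see the same subtree. Advancing $n$ steps along the ray then takes about $nw$ expansions. Copy 1 must therefore lead copy 2 throughout the range of counts from $w$ to $nw$. On a logarithmic axis this is an interval of length $\log n$, and competitiveness forces it to start by $(\alpha_1-1)\log n$. Copy 2 needs similar intervals, and intervals of different copies cannot overlap. Such a packing exists only under (1). Randomization does not help, because distant nodes of a ray make their early decisions independently. ∎

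The same obstacle applies to a bandit with logarithmic regret, or to a learned rule that reads the entire subtree. The missing information has to come from above, and one bit per iteration is enough.

## 5 Further Results

**Staying close to GBFS.** Condition (1) requires both exponents to exceed two. A designer may instead insist on a small overhead relative to GBFS, and accept whatever guarantee is left for exploration.

**Theorem 3.** *Suppose a tree policy has expected cost $O(N_1\phi(N_1))$, where $N_1$ is the cost of GBFS. For large $M$, its worst-case expected cost on instances that GUCT-Normal2 solves within $M$ expansions is:*

1. *at least $2^{2^{\Omega(M)}}$, if $\phi(n)=n^\varepsilon$ with $0<\varepsilon<1$;*
2. *at least a tower of twos of height $\Omega(M)$, if $\phi(n)=\log(n+1)$;*
3. *unbounded, if $\phi(n)=1$.*

*The first two bounds are attained, with $O(M)$ in place of $\Omega(M)$, for any two deterministic tree policies.*

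The proof is in Sec. S3. At the boundary $\alpha_1=2$, Thm. 2 excludes every polynomial bound, but we do not determine the exact growth.

**Several heuristics.** Now let every node carry $m\ge2$ heuristic values. Taking turns among $m$ greedy searches loses a factor of $m$. Inside a tree policy, the loss moves to the exponent.

**Theorem 4.** *Let $\alpha_m^*=1+m^m/(m-1)^{m-1}$. For any $m$ deterministic tree policies, some tree policy is $(\alpha^*_m,\dots,\alpha^*_m)$-competitive with them. No smaller common exponent is possible when $\pi_i$ is GBFS with the $i$-th heuristic.*

The first values are $5$, $7.75$ and about $10.48$. The proof is included in Secs. S1 and S2.

**Scope.** The lower bounds use trees, so they also apply to graph search. The upper bounds assume a tree-shaped state space, because duplicate detection couples different subtrees. We count expansions rather than selection time, and we make no empirical claims. Definition 1 excludes rules that use a node's absolute depth. Such rules still need a common exponent of at least two (Sec. S4), and we leave their exact exponent open.

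## 6 Related Work

The closest lower bounds are due to Coquelin and Munos [5], as corrected and extended by Orseau and Munos [13]. They show that UCT can need a tower of exponentials, and that polynomial UCT and AlphaZero can need doubly exponential time. Thm. 3 uses their idea of compounding a delay along a path. It shows that these two growth rates are forced on every tree policy with a correspondingly small overhead. Thm. 2 identifies exactly when polynomial guarantees become possible.

Time sharing with a global scheduler goes back at least to Levin [11]. It underlies alternation queues [14] and the composition of cost functions by Orseau, Hutter and Lelis [12]. Asai's Nεbula planner [1] keeps alternation outside its tree-based open lists, and Thm. 4 gives a worst-case reason for doing so. Heusner, Keller and Helmert [7] characterize the expansions of GBFS itself.

The constant $m^m/(m-1)^{m-1}$ is familiar from search on $m$ rays [4, 6] and from hybrid algorithms [3, 8], where it appears in a competitive ratio. Our schedule is their geometric schedule applied to $\log t(v)$. Lemma 2 is a version of their lower bound, proved with a product potential in the style of Kupavskii and Welzl [10]. The new step is the reduction that makes this constant an exponent for tree policies. Randomization improves the ratio in ray search [9], whereas it leaves our exponent unchanged. The finite-difference construction of multisets with equal power sums, used in Thm. 1, is classical.

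## 7 Conclusion

We determined how well a tree policy can match both GBFS and GUCT-Normal2. Moment backups lose exponentially, and arbitrary backups lose exactly a fifth power. Passing one bit down from the root reduces the loss to a factor of two. Planners that want the strengths of several searches should therefore coordinate selection along the descent, in addition to improving the bandit at each node. Depth-aware rules and upper bounds under duplicate detection remain for future work.

# Appendix

## S1 The Proof of the Upper Bounds in Theorems 2 and 4

Fix $c_1,\dots,c_m>1$ and put $c=\prod_ic_i$. Phase $j\ge0$ belongs to policy $i(j)=1+(j\bmod m)$. Set $\tau_0=2$ and $\tau_{j+1}=\tau_j^{c_{i(j)}}$. A node with $\tau_j\le t(v)<\tau_{j+1}$ follows the recommendation of $\pi_{i(j)}$, and a node with $t(v)=1$ follows $\pi_1$.

**1. One long phase suffices.** Suppose that $i(j)=i$ and $\tau_{j+1}\ge N_i\lceil\tau_j\rceil$. We claim that the cost is at most $N_i\lceil\tau_j\rceil$.

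Let $P$ be the set of $N_i$ nodes that $\pi_i$ expands. It is closed under taking ancestors and contains the parent of a goal. Consider any of the first $N_i\lceil\tau_j\rceil$ iterations. At its start all counts are below $\tau_{j+1}$, so every node with count at least $\tau_j$ follows $\pi_i$.

The first unexpanded node $x$ in $\pi_i$'s order lies in $P$. The descent moves toward $x$ until it first meets a node with count below $\tau_j$, which happens at $x$ at the latest. Charge the iteration to this node. It belongs to $P$, and its count increases by one.

Each node is charged at most $\lceil\tau_j\rceil$ times. If all $N_i\lceil\tau_j\rceil$ iterations take place, then every node of $P$ has been charged and hence expanded. This proves the claim.

**2. Such a phase comes early.** Take the first phase $j$ of $\pi_i$ with $\tau_j^{c_i-1}\ge2N_i$. It satisfies the hypothesis of Step 1. Either $j<m$, so that $\tau_j$ is bounded by a constant, or

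$$\tau_j=\tau_{j-m}^{\,c}<(2N_i)^{c/(c_i-1)}.$$

The policy is therefore competitive with exponents $1+c/(c_i-1)$.

**3. Choice of parameters.** Taking every $c_i=m/(m-1)$ gives the exponent $\alpha_m^*$.

For $m=2$, condition (1) lets us choose $\rho$ with $(\alpha_1-1)^{-1/2}\le\rho\le1-(\alpha_2-1)^{-1/2}$. Take $c_1=1/(1-\rho)$ and $c_2=1/\rho$. The exponents are then $1+\rho^{-2}\le\alpha_1$ and $1+(1-\rho)^{-2}\le\alpha_2$.

**4. Phased selection.** Here $\tau_j=2^{2^j}$ is an integer, so Step 1 needs only $\tau_j\ge N_i$. For $N_i\ge2$, the first such phase of $\pi_i$ has either $\tau_j\le4$ or $\tau_j=\tau_{j-2}^4<N_i^4$. In both cases the cost is at most $N_i^5$. For $N_i=1$, expanding the root ends the search. ∎

## S2 The Proof of the Lower Bounds in Theorems 2 and 4

We begin with the packing inequality.

**Lemma 2.** *Let $U_1,\dots,U_m\subset(0,\infty)$ be disjoint open sets, where $m\ge2$, and let $A_1,\dots,A_m,x_0>0$. Suppose that for every $x\ge x_0$, each $U_i$ contains an open interval of length $x$ with left endpoint at most $A_ix$.*

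1. *If $m=2$, then $A_1^{-1/2}+A_2^{-1/2}\le1$.*
2. *If all $A_i$ equal $A$, then $A\ge m^m/(m-1)^{m-1}$.*

*Proof.* All the sets are unbounded, so all their components are bounded. Call a component of $U_i$ a *record* if it has length at least $x_0$ and is longer than every component of $U_i$ to its left. Each set has infinitely many records, and a bounded range contains only finitely many.

List all records from left to right, and split the list into maximal runs from a single set. Let $S_j$ be the right endpoint of run $j$. It lies in none of the sets. Let $\ell_i(j)$ be the greatest length of a component of $U_i$ to the left of $S_j$. We consider only $j$ large enough that every $\ell_i(j)\ge x_0$.

An interval in $U_i$ longer than $\ell_i(j)$ must start at or after $S_j$. Hence

$$S_j\le A_i\,\ell_i(j)\quad\text{for every } i.\tag{2}$$

For positive weights $\theta_i$ with sum 1, define $\Phi_j=S_j^{-1}\prod_i\ell_i(j)^{\theta_i}$. By (2), $\Phi_j\ge\prod_iA_i^{-\theta_i}$, so $\Phi_j$ cannot tend to zero.

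Suppose run $j+1$ comes from $U_i$, and put $q=S_j/S_{j+1}$. Only $\ell_i$ changes, and $\ell_i(j+1)\le S_{j+1}-S_j$. Using (2),

$$\frac{\Phi_{j+1}}{\Phi_j}\le A_i^{\theta_i}(1-q)^{\theta_i}q^{1-\theta_i}\le(A_i\theta_i)^{\theta_i}(1-\theta_i)^{1-\theta_i}.$$

For the second claim, take $\theta_i=1/m$. The bound becomes $\big(A(m-1)^{m-1}/m^m\big)^{1/m}$, which must be at least 1.

For the first claim, the runs alternate between the two sets. Two consecutive steps multiply $\Phi_j$ by at most $(A_1\theta_1^2)^{\theta_1}(A_2\theta_2^2)^{\theta_2}$. If the claim failed, we could choose both $\theta_i<A_i^{-1/2}$ and make this factor less than 1. ∎

For Thm. 2 we use the fork of Lemma 1. For Thm. 4 we use a fork whose root has all heuristic values equal to 1 and has $m$ children. Child $i$ has $h_i=1$ and all other values 2, and its only child is the root of copy $i$. In both forks, $\pi_i$ expands $v^i_n$ within $3n+1$ steps.

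Let $\pi$ be $(\alpha_1,\dots,\alpha_m)$-competitive, where we may assume every $\alpha_i\ge1$. Let $T^i_n$ be the step at which $\pi$ expands $v^i_n$ on the fork.

**1. From instances to the fork.** Give $v^i_n$ a goal as its only child, and delete all nodes deeper than $K$, where $K>3n+1$. On this instance $N_i\le3n+1$. The cost of $\pi$ is at least $\min(T_n^i,K)$, because until then it behaves as it does on the fork. Letting $K\to\infty$ gives

$$\mathbb E[T^i_n]=O(n^{\alpha_i}).$$

In Steps 2–5 we fix $i$ and drop the superscript.

**2. Overhead along a ray.** For $n\ge1$, let $W_{k,n}$ count the nodes that precede $v_{k+n}$ in the order at $v_k$ and lie outside the subtree of $v_{k+1}$. It is at least 1 and is nondecreasing in $n$. Its distribution does not depend on $k$, and we write $W_n=W_{0,n}$. By locality,

$$T_n=1+\sum_{k=0}^{n-1}W_{k,n-k}.\tag{3}$$

In particular $T_{2n}\ge\sum_{k<n}W_{k,n}$, so

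$$\mathbb E[W_n]\le\mathbb E[T_{2n}]/n.\tag{4}$$

Let $w(n)$ be the largest integer with $\Pr(W_n\ge w(n))\ge1/4$. Then $w$ is nondecreasing, and $\Pr(W_n>w(n))<1/4$. By (4) and Markov's inequality, $1\le w(n)=O(n^{\alpha_i-1})$.

**3. The overhead is paid at many nodes.** The proper descendants of $v_{k+n}$ are generated only when or after that node is expanded. So $W_{k,n}$ depends only on the seeds of the other nodes in the subtree of $v_k$. It follows that $W_{k,n}$ and $W_{k',n}$ are independent when $|k-k'|>n$.

Let $Z$ count the indices $0\le k<200n$ with $W_{k,n}\ge w(n)$. Then

$$\mathbb E[Z]\ge50n,\qquad \operatorname{Var}Z\le\tfrac14\cdot200n(2n+1)\le150n^2.$$

Chebyshev's inequality gives $\Pr(Z<25n)\le150/625<1/4$. By (3), $T_{400n}\ge Z\,w(n)$, and so

$$\Pr\big(T_{400n}\ge n\,w(n)\big)>3/4.\tag{5}$$

**4. Copy $i$ leads over a range of counts.** Consider the numbers $s>0$ for which, with probability greater than $1/2$, copy $i$ is the first copy to receive at least $e^s$ expansions. Let $U_i$ be the interior of this set. The sets $U_1,\dots,U_m$ are disjoint.

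Look at the moment when $v_{400n+1}$ is expanded. The number of expansions inside copy $i$ is distributed as $T_{400n}$. The number outside is $W_{400n+1}\le W_{401n}$. By (5) and a union bound, with probability greater than $1/2$ the first is at least $n\,w(n)$ and the second is at most $w(401n)$. Thus $U_i$ contains the possibly empty interval

$$\big(\log w(401n),\ \log w(n)+\log n\big).\tag{6}$$

**5. Some of these intervals are long.** Put $\gamma=\log401$ and $\omega_j=\log w(401^j)$. This sequence is nondecreasing, and $0\le\omega_j\le(\alpha_i-1)\gamma j+O(1)$.

For large $J$, the increments $\omega_{j+1}-\omega_j$ with $J\le j<J+\lceil\sqrt J\rceil$ have sum $O(J)$. One of them is therefore $O(\sqrt J)$. For that $j$ and $n=401^j$, the interval (6) has length at least $\gamma J-O(\sqrt J)$ and left endpoint at most $(\alpha_i-1)\gamma J+O(\sqrt J)$.

Given a large $x$, choose $J=x/\gamma+O(\sqrt x)$ so that this length is at least $x$. The left endpoint is then at most $(\alpha_i-1)x+O(\sqrt x)$.

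**6. Conclusion.** The hypothesis of Lemma 2 holds for any constants $A_i>\alpha_i-1$. Let each $A_i$ decrease to $\alpha_i-1$. For $m=2$ this gives (1), and for a common exponent $\alpha$ it gives $\alpha\ge\alpha_m^*$. ∎

An additional seed $\xi$ shared by all nodes does not change the conclusion. For any $\delta>0$, the sum $\sum_{i,j}2^{-j(\alpha_i+\delta)}\,\mathbb E[T^i_{2^j}\mid\xi]$ has finite expectation by Step 1. Fix a value of $\xi$ that makes it finite, apply Steps 2–6 with exponents $\alpha_i+\delta$, and let $\delta\to0$.

## S3 The Proof of Theorem 3

**1. A recursion for the lower bounds.** Use the fork of Lemma 1, with $W_n$ referring to ray 1. Step 1 of Sec. S2 and (4) give $\mathbb E[W_n]\le C\phi(n)$ for some constant $C$.

Suppose that $W_n<y$ and that copy 2 needs at least $y$ expansions of its own to expand $v^2_{D+1}$. Then $v^1_n$ is expanded before $v^2_{D+1}$, so $T^2_{D+1}\ge n$. By Markov's inequality,

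$$\Pr(T^2_{D+1}<n)\le\Pr(T^2_D<y)+C\phi(n)/y.$$

We always have $T^2_D\ge D$. For any positive integers $y_0,y_1,\dots$, it follows that

$$\Pr(T^2_{y_0+k}<y_k)\le\sum_{l<k}C\phi(y_{l+1})/y_l.\tag{7}$$

**2. The three cases.** In each case below, a large constant $y_0$ makes the right side of (7) at most $1/2$.

- For $\phi(n)=n^\varepsilon$, take $y_{l+1}=\lceil y_l^\kappa\rceil$ with $1<\kappa<1/\varepsilon$. The terms are $O(y_l^{\kappa\varepsilon-1})$, and $y_k\ge y_0^{\kappa^k}$.
- For $\phi(n)=\log(n+1)$, take $y_{l+1}=\lceil\exp\sqrt{y_l}\rceil$. The terms are $O(y_l^{-1/2})$, and $y_{l+2}\ge2^{y_l}$.
- For $\phi=1$, take $k=1$ and let $y_1$ be arbitrarily large.

Place the goal below $v^2_{y_0+k}$ and truncate at a depth $K\ge y_k$, as in Sec. S2. GUCT-Normal2 costs $3(y_0+k)+1$, while the policy has expected cost at least $y_k/2$. This proves the three lower bounds.

**3. The matching policy.** In the first case let $g(r)=r^b$ for an integer $b\ge1+1/\varepsilon$. In the second let $g(r)=2^r$. A node follows $\pi_2$ when $t(v)\in\{g(1),g(2),\dots\}$, and follows $\pi_1$ otherwise. Let $N$ be the cost of this policy, and let $P_i$ be the set of nodes that $\pi_i$ expands.

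An iteration that follows $\pi_1$ throughout expands a node of $P_1$. Charge every other iteration to the first node on its descent that follows $\pi_2$. That node lies in $P_1$. Hence

$$N\le N_1\big(1+|\{r:g(r)\le N\}|\big).$$

This gives $N\le(2N_1)^{1+\varepsilon}$ in the first case and $N=O(N_1\log(N_1+1))$ in the second.

**4. Its guarantee against $\pi_2$.** Call $v\in P_2$ *unfinished* while its subtree contains an unexpanded node of $P_2$. Let $F(v)$ count the iterations that enter $v$ while it is unfinished. The value of $F$ is $N$ at the root, and at most 1 at a node with no child in $P_2$.

Whenever an unfinished node follows $\pi_2$, the descent enters an unfinished child. Therefore

$$F(v)\le g\Big(1+\sum_{u}F(u)\Big),$$

where the sum runs over the children of $v$ in $P_2$. There are fewer than $N_2$ such children, and $P_2$ has height less than $N_2$. So $N$ is at most the result of applying $x\mapsto g(N_2x)$ to 1 a total of $N_2$ times. This is $2^{2^{O(N_2)}}$ in the first case and a tower of height $O(N_2)$ in the second. ∎

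## S4 Rules That Know Their Depth

In the fork of Lemma 1, replace each edge from an $\mathsf a$-node to its $\mathsf a$-child by a path with two new nodes of value 2. GBFS now expands $v^1_n$ at step $4n+1$, and GUCT-Normal2 is unaffected. The nodes $v^1_k$ and $v^2_k$ have equal depth, so their orders have the same distribution even when the rule reads depths.

Fix $k<n$, and consider the order at such a node. Its two rays race to advance $n-k$ steps, and the overhead $W_{k,n-k}$ of the losing ray is at least $n-k$. The expected overheads of the two rays thus sum to at least $n-k$. Summing over $k$ in (3) gives

$$\mathbb E[T^1_n]+\mathbb E[T^2_n]\ge n(n+1)/2.$$

By the truncation argument of Sec. S2, no common exponent below two is possible. ∎
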